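\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amsthm,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\AAA}{\mathcal A}
\newcommand{\BBB}{\mathcal B}
\newcommand{\CCC}{\mathcal C}
\newcommand{\DDD}{\mathcal D}
\newcommand{\HHH}{\mathcal H}
\newcommand{\XXX}{\mathcal X}
\newcommand{\eps}{\epsilon}
\newcommand{\z}{\mathrm z}
\newcommand{\E}{\mathbb E}
\newcommand{\alg}[2]{\begin{center}\fbox{\begin{minipage}{0.95\columnwidth}
\begin{center}\underline{\textsc{#1}}\end{center}#2\end{minipage}}\end{center}}

\title{Why Is Local Learning the Same as SQ Learning?\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kasiviswanathan, Lee, Nissim, Raskhodnikova and Smith proved that locally private algorithms and statistical query (SQ) algorithms learn the same concept classes, and that this equivalence respects both efficiency and noninteractivity. In the hard direction, they simulate each private message by a rejection sampling loop driven by inexact oracle answers. We ask whether the loop is needed.

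It is not. We simulate a message by drawing two candidates that do not depend on the data and tossing one coin to choose between them. With exact oracle answers the simulation is exact. Because the coin is close to fair, inexact answers change the probability of each run by only a small factor. This gives a short, self-contained proof of the full equivalence. The simulator has a worst-case query bound, and its tolerance does not have to scale with the learner's failure probability.
\end{abstract}

\section{Introduction}

In the \emph{local} model of differential privacy, nobody is trusted with raw data. Each individual keeps her record and reveals only randomized messages about it. In Kearns' \emph{statistical query} (SQ) model~\cite{Kearns98}, records are not available at all, and an algorithm sees only approximate averages over the population. In \emph{What Can We Learn Privately?}, Kasiviswanathan, Lee, Nissim, Raskhodnikova and Smith~\cite{KLNRS} (KLNRS) showed that these two restrictions have the same effect on learning.

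Their paper has four main results. We treat this characterization, their Theorem~5.14, as its main theorem; both of their separations for local learners rest on it. We do not revisit their two centralized learners or their lower bound for masked parity.

\paragraph{Simulating a private message.}
The difficulty in the theorem is to sample an individual's next message using only approximate averages. Privacy guarantees that the distribution $p$ of this message is close to a known distribution $q$. KLNRS therefore draw candidates from $q$ until one is accepted, using the SQ oracle to estimate the acceptance probabilities. These estimates do not define a probability distribution, and the estimate for a given candidate may change between iterations. Their proof accordingly bounds the probability that an iteration terminates, conditions on termination, renormalizes, and bounds the expected number of iterations. Our aim is a proof with none of these steps.

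\subsection{Our Contributions}

\begin{enumerate}
\item[\bf(1)] {\bf A Simulation Without a Rejection Loop.} For $\eps\le1/5$, we simulate each message of an $\eps$-local algorithm with two samples, two estimated averages and one coin (Lemma~\ref{lem:main}). A single argument covers noninteractive and interactive algorithms, including those that return to the same individual many times.

\item[\bf(2)] {\bf The Full Equivalence of Local and SQ Learning.} By definition, a local learner works for every $\eps>0$, so we may run it with $\eps=1/5$. Together with randomized response for the easy direction, this proves the KLNRS theorem with all three of its additional guarantees (Theorem~\ref{thm:main}). The only outside result we use is Hoeffding's inequality.
\end{enumerate}

The proof is complete at the end of Section~\ref{sec:equiv}. KLNRS also give a quantitative simulation for arbitrary $\eps$ (their Lemma~5.8). The theorem does not need it, but Section~\ref{sec:large} recovers its bounds from the same idea.

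\subsubsection{Implications}

\paragraph{Nonadaptivity is immediate.} A rejection sampler reads the oracle's answers to decide whether to ask another query. It must therefore be truncated before its queries can be sent in one batch. For a noninteractive algorithm, our simulator has a fixed, finite list of queries from the start.

\paragraph{High confidence needs no extra argument.} For an algorithm that receives $t$ messages, Lemma~5.8 of KLNRS achieves statistical difference $\beta$ with tolerance of order $\beta/t$ at constant $\eps$. Their definition of SQ learning, however, asks for inverse tolerance polynomial in $\log(1/\beta)$, so a further step is needed when $\beta$ is very small. (The multiplicative estimates inside their proof can supply it.) Our lemma bounds the \emph{ratio} of failure probabilities, and tolerance $1/(64t)$ works for every $\beta$.

\subsubsection{Techniques}

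Suppose that $p(w)=q(w)L(w)$, where $\frac12\le L\le\frac32$. Draw $w$ from $q$ and keep it with probability $L(w)-\frac12$. If it is not kept, output a second sample from $q$ \emph{without testing it}. Since $L$ has mean $1$ under $q$, the second sample is used exactly half of the time. Thus $v$ is output with probability
\[
q(v)\left(L(v)-\tfrac12\right)+\tfrac12\,q(v)=p(v).
\]
The untested sample restores exactly the mass that was subtracted from the first. When $L$ is close to $1$, both outcomes of the coin have probability at least $1/4$, so a small additive error in its bias is also a small multiplicative error.

\subsection{Related Work}

The closest work is the proof of KLNRS~\cite[Section~5.1]{KLNRS}. We keep three of its ideas: obtaining $q$ by running the randomizer on a fixed input, using likelihood ratios as queries, and expressing the distribution of a later message as a quotient of two averages. We know of no simpler proof in the subsequent literature. Daniely and Feldman~\cite{DF19} and Dagan and Feldman~\cite{DF20} use the simulation in its original form. Joseph, Mao, Neel and Roth~\cite{JMNR19} eliminate repeated access to an individual, but do so with another rejection sampler.

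The sampling identity above is not new. It is the \emph{two-thinning} rule of Dwivedi, Feldheim, Gurel-Gurevich and Ramdas~\cite[Proposition~3.1]{DFGR19}, who use it to construct sequences of low discrepancy. Related rules are used to compress private messages. Bassily and Smith~\cite{BS15} test a single candidate and discard the individual if it is rejected. Bang and Lee~\cite[Section~III]{BL26} reproduce a RAPPOR report exactly from two candidates by a symmetric rule, and use longer finite lists when likelihood ratios are larger. Splitting off a data-independent part of a randomizer is familiar from the ``privacy blanket'' of Balle, Bell, Gasc\'on and Nissim~\cite{BBGN19} and from~\cite{JMNR19}. Our contribution is to use two-thinning for the SQ simulation, and to observe that its nearly fair coin absorbs adversarial oracle errors.

In the easy direction, we make the standard substitution of Warner's randomized response~\cite{W65} for Laplace noise.

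\section{Preliminaries}

We use the models of~\cite{KLNRS}. A database is a vector $\z=(z_1,\dots,z_n)$ over a finite domain $D$. Privacy must hold for all databases. In statements about accuracy or simulation, the entries are drawn independently from a distribution $\DDD$. For a function $f$ on $D$, we write $\E[f]$ for $\E_{u\sim\DDD}[f(u)]$. The \emph{statistical difference} of two distributions is the largest difference between the probabilities they give to an event. The symbol $\log$ denotes the binary logarithm.

\subsection{The Local and SQ Models}

\begin{definition}[Local algorithm]
For a randomized map $R$ on $D$, write $R(w|u)=\Pr[R(u)=w]$. The map is an \emph{$\eps$-local randomizer} if $R(w|u)\le e^{\eps}R(w|u')$ for all $u,u',w$.\footnote{For randomizers given by densities, read $R(w|u)$ as a density and sums over outputs as integrals.} A local algorithm reads $\z$ only through \emph{calls} $(i,R)$, each answered by $R(z_i)$ with fresh coins. It is \emph{$\eps$-local} if, on every run and for every $i$, the privacy parameters of the randomizers applied to $z_i$ sum to at most $\eps$. It is \emph{noninteractive} if it chooses all calls before seeing an answer.
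\end{definition}

\begin{definition}[SQ algorithm]
An SQ algorithm submits \emph{queries} $g:D\to\{+1,-1\}$, each with a \emph{tolerance} $\tau$. A \emph{valid} oracle returns a number within $\tau$ of $\E[g]$. Its choice may be randomized and may depend on all queries submitted so far. The algorithm is \emph{nonadaptive} if it chooses all queries before seeing an answer.
\end{definition}

Boolean queries suffice to estimate real averages, as Bshouty and Feldman~\cite{BF02} observed.

\begin{claim}\label{claim:real}
For $f:D\to[0,2)$ and $\tau\in(0,1)$, one can estimate $\E[f]$ within $\tau$ using $\lceil\log(2/\tau)\rceil+1$ nonadaptive queries of tolerance $\tau/2$.
\end{claim}
\begin{proof}
Write $f=\sum_{j\ge0}2^{-j}f_j$ in binary. For $j\le\lceil\log(2/\tau)\rceil$, the query $2f_j-1$ gives $\E[f_j]$ within $\tau/4$. These errors contribute at most $\tau/2$ to the sum, and so do the omitted digits.
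\end{proof}

\subsection{Preliminaries from Learning Theory}

Fix a concept class $\CCC$ on examples of length at most $d$, a hypothesis class $\HHH$, and a family of distributions on examples. The family may consist of one distribution or of all distributions. A concept $c\in\CCC$ and a member $\XXX$ of the family determine the distribution $\DDD$ of $(x,c(x))$, where $x\sim\XXX$. An algorithm \emph{learns $\CCC$ using $\HHH$} if, for all such $c,\XXX$ and all inputs $\alpha,\beta\in(0,1/2)$, with probability at least $1-\beta$ it outputs $h\in\HHH$ with $\Pr_{x\sim\XXX}[h(x)\ne c(x)]\le\alpha$.

Below, ``polynomial'' means polynomial in $d$, $1/\alpha$, $\log(1/\beta)$, a given bound on the size of $c$, and, for local learners, $1/\eps$. Resource bounds hold on every run, as can be enforced by a clock.

\begin{definition}[Local and SQ learning]
A \emph{local learner} also takes any $\eps>0$ as input, is $\eps$-local, and uses polynomially many entries and calls. An \emph{SQ learner} succeeds with every valid oracle, and makes polynomially many queries of at least inverse polynomial tolerance. A learner is \emph{efficient} if it runs in polynomial time and its randomizers or queries can be evaluated in polynomial time. A randomizer $R$ is \emph{transparent} if one can both sample $R(u)$ and compute $R(w|u)$ in polynomial time.
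\end{definition}

\section{Equivalence of the Local and SQ Models}\label{sec:equiv}

We give the easy simulation first, then the converse, and finally apply both to learning.

\subsection{Simulating SQ Algorithms by Local Algorithms}

Let $\gamma$ be the largest integer power of $2$ that is at most $\eps/(2+\eps)$, so that $1/\gamma\le2+4/\eps$.

\alg{Local simulation of $t$ queries of tolerance at least $\tau$}{
Run the SQ algorithm, and answer each query $g$ as follows.
\begin{enumerate}
\item Let $R_g(u)$ be $g(u)$ with probability $(1+\gamma)/2$, and $-g(u)$ otherwise.
\item Apply $R_g$ to $m=\lceil2(\gamma\tau)^{-2}\ln(2t/\beta)\rceil$ unused entries. Return the average divided by $\gamma$.
\end{enumerate}}

\begin{lemma}\label{lem:easy}
This simulation is $\eps$-local and uses at most $tm$ entries and calls. With probability at least $1-\beta$, it agrees with a run of the SQ algorithm on a certain valid oracle. It is noninteractive if the SQ algorithm is nonadaptive.
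\end{lemma}
\begin{proof}
Each entry is used at most once, and $(1+\gamma)/(1-\gamma)\le1+\eps\le e^\eps$. Given the past, the $m$ responses for $g$ are independent signs with mean $\gamma\,\E[g]$. By Theorem~\ref{thm:hoeff}, the returned value misses $\E[g]$ by more than $\tau$ with probability at most $\beta/t$. The oracle that returns this value when it is within $\tau$, and $\E[g]$ otherwise, is valid. A union bound gives the claimed agreement. If the queries are chosen in advance, so are the calls.
\end{proof}

\subsection{Simulating Local Algorithms by SQ Algorithms}

\paragraph{A brief outline.} Fix any $u_0\in D$. Candidates for each answer come from running the randomizer on $u_0$. For each entry $i$, the simulator maintains a function $\Lambda_i$ on $D$. The value $\Lambda_i(u)$ is the likelihood of the earlier answers for that entry if $z_i=u$, divided by their likelihood if $z_i=u_0$.

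\alg{An SQ algorithm $\BBB$ that simulates a local algorithm $\AAA$}{
Start with $\Lambda_i\equiv1$ for all $i$. Run $\AAA$, and answer each call $(i,R)$ as follows. Write $q(v)=R(v|u_0)$ and, when $q(v)>0$, write $\rho_v(u)=R(v|u)/q(v)$.
\begin{enumerate}
\item Draw $w$ and $w'$ independently from $q$.
\item Obtain estimates $\widehat N$ of $N=\E[\Lambda_i\rho_w]$ and $\widehat M$ of $M=\E[\Lambda_i]$, each within $\tau$ (Claim~\ref{claim:real}).
\item Toss a coin whose probability of heads is $\widehat N/\widehat M-\frac12$, rounded to $\lceil\log(1/\tau)\rceil$ binary places. Let $v=w$ on heads and $v=w'$ on tails. Answer $v$, and replace $\Lambda_i$ by $\Lambda_i\rho_v$.
\end{enumerate}
Output what $\AAA$ outputs.}

\begin{lemma}\label{lem:main}
Let $\AAA$ be a $\frac15$-local algorithm that makes at most $t$ calls. Let $0<\delta\le\frac12$ and $\tau=\delta/(16t)$. For every $\DDD$, every valid oracle and every set $S$ of outputs,
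\[
\Pr[\BBB\text{ outputs an element of }S]\ \le\ e^{\delta}\Pr_{\z\sim\DDD^n}[\AAA(\z)\in S].
\]
If $\AAA$ is noninteractive, then $\BBB$ can be made nonadaptive.
\end{lemma}

\begin{proof}
By privacy, an answer with $q(v)=0$ is impossible on every input, so we ignore such answers. Any sequence of answers given by $\BBB$ could occur on the database $(u_0,\dots,u_0)$, so the simulated $\AAA$ respects its privacy budget. Since $e^{1/5}<\frac54$, the functions $\Lambda_i$, $\rho_v$ and $\Lambda_i\rho_v$ take values in $[\frac45,\frac54]$. The same interval contains
\[
L(v)=\E[\Lambda_i\rho_v]\,/\,\E[\Lambda_i],
\]
which is a weighted average of values of $\rho_v$.

\medskip\noindent\emph{The distribution to be simulated.}
Consider $\AAA$ on a random database, with its own coins fixed. Given $\z$, the probability of the answers so far is $\prod_j\Lambda_j(z_j)$ times a factor that does not depend on $\z$. By Bayes' rule, given these answers, $z_i$ equals $u$ with probability $\DDD(u)\Lambda_i(u)/\E[\Lambda_i]$. Hence the next call $(i,R)$ returns $v$ with probability
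\begin{equation}\label{eq:bayes}
\sum_u\frac{\DDD(u)\Lambda_i(u)}{\E[\Lambda_i]}\,R(v|u)=q(v)L(v).
\end{equation}
In particular, $\sum_vq(v)L(v)=1$.

\medskip\noindent\emph{Exact coins.}
Call the simulation \emph{ideal} if each coin has heads probability exactly $L(w)-\frac12$. Averaged over $w$, this probability is $\frac12$. So the ideal simulation answers $v$ with probability
\[
q(v)\left(L(v)-\tfrac12\right)+\tfrac12\,q(v)=q(v)L(v).
\]
By~\eqref{eq:bayes} and induction on the calls, its output has exactly the distribution of $\AAA(\z)$.

\medskip\noindent\emph{Inexact coins.}
Since $N=L(w)M$ and $\widehat M\ge\frac45-\tau\ge\frac34$,
\[
\left|\frac{\widehat N}{\widehat M}-L(w)\right|
=\frac{\bigl|(\widehat N-N)-L(w)(\widehat M-M)\bigr|}{\widehat M}
\le\frac{\tau+\frac54\tau}{3/4}=3\tau.
\]
After rounding, the error is at most $4\tau\le\frac18$. Each outcome of the ideal coin has probability at least $\frac14$. So the actual coin is well defined, and each of its outcomes has at most $1+16\tau$ times its ideal probability.

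Fix the oracle's randomness. A run is specified by the coins of $\AAA$, the candidates, and the outcomes of at most $t$ tosses. These choices determine the same output in the actual and ideal simulations. The probability of a run is the product of the conditional probabilities of its choices, and only the factors for the tosses differ between the two simulations. Thus every run has at most $(1+16\tau)^t\le e^\delta$ times its ideal probability. Summing over the runs with output in $S$ proves the inequality.

\medskip\noindent\emph{Nonadaptivity.}
If $\AAA$ is noninteractive, merge all calls to an entry into one call that returns the tuple of answers. Probabilities multiply, so the merged randomizer is $\frac15$-local. Now $\Lambda_i\equiv1$ at every call, and the queries depend only on the calls and the candidates. We can therefore perform Step~1 for all calls, then submit all queries together, and then toss the coins. This reordering changes neither the ideal distribution nor the comparison of runs.
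\end{proof}

\subsection{Implications for Local Learning}

We can now prove the characterization.

\begin{theorem}[{\cite[Theorem~5.14]{KLNRS}}]\label{thm:main}
A concept class $\CCC$ is learnable using $\HHH$ by a local learner if and only if it is learnable using $\HHH$ by an SQ learner. Moreover:
\begin{enumerate}
\item[(i)] an efficient SQ learner yields an efficient local learner whose randomizers are transparent;
\item[(ii)] an efficient local learner whose randomizers are transparent yields an efficient SQ learner;
\item[(iii)] these transformations take nonadaptive SQ learners to noninteractive local learners, and noninteractive local learners to nonadaptive SQ learners.
\end{enumerate}
\end{theorem}

\begin{proof}
Given an SQ learner, run it with failure probability $\beta/2$, and apply Lemma~\ref{lem:easy} with $\beta/2$ in place of $\beta$. The result is $\eps$-local, uses polynomially many entries and calls, and fails with probability at most $\beta$. One evaluation of $g$ suffices to sample $R_g(u)$ or to compute $R_g(w|u)=(1+\gamma wg(u))/2$. This gives~(i).

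Given a local learner, run it with $\eps=\frac15$ and failure probability $\beta/2$. Let $t$ be the polynomial bound on its number of calls. Apply Lemma~\ref{lem:main} with $\delta=\frac12$, taking $S$ to be the set of unsuccessful outputs. The resulting algorithm fails with probability at most $e^{1/2}\beta/2<\beta$. By Claim~\ref{claim:real}, it makes $O(t\log(2t))$ queries of tolerance $1/(64t)$. Each query reads one binary digit of a product of at most $t$ ratios $R(v|u)/R(v|u_0)$, and each candidate is obtained by running the learner's randomizers on $u_0$. For transparent randomizers, both operations take polynomial time. This gives~(ii).

Part~(iii) follows from the last sentence of each lemma.
\end{proof}

\section{Simulation for an Arbitrary Privacy Parameter}\label{sec:large}

When $\eps$ is large, we test several candidates before falling back on an untested one. As before, we subtract in advance the mass that the untested candidate will supply. This recovers the bounds of~\cite[Lemma~5.8]{KLNRS}. As in that lemma, we count bounded real-valued queries.

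\begin{prop}
Let $\eps>0$ and $\beta\in(0,1)$, and put $k=\lceil2(1+\eps)e^\eps\rceil$. Every $\eps$-local algorithm $\AAA$ that makes at most $t$ calls can be simulated within statistical difference $\beta$ using $[0,1]$-valued queries of tolerance $\beta/(12e^{2\eps}t)$. The simulator submits at most $8te^\eps$ queries in expectation, and never more than $2tk$. If $\AAA$ is noninteractive, the queries come from a list of at most $tk$ that is prepared before any answer is seen.
\end{prop}

\begin{proof}
Keep the notation of Lemma~\ref{lem:main}. Equation~\eqref{eq:bayes} still holds, and $\Lambda_i$, $\Lambda_i\rho_w$ and $L$ now take values in $[e^{-\eps},e^\eps]$. Put
\[
s=\tfrac12e^{-\eps},\qquad \kappa=(1-s)^k\le e^{-1-\eps},\qquad a(w)=s\cdot\frac{L(w)-\kappa}{1-\kappa}.
\]
Then $0\le a(w)\le2sL(w)\le1$ and $\sum_wq(w)a(w)=s$. An ideal \emph{trial} draws $w$ from $q$ and $U$ uniformly from $[0,1]$, and accepts $w$ if $U<a(w)$. Answer each call with the first accepted candidate or, after $k$ rejections, with a fresh sample from $q$. The answer is $v$ with probability
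\[
\sum_{j=0}^{k-1}(1-s)^jq(v)a(v)+\kappa\,q(v)=q(v)(L(v)-\kappa)+\kappa\,q(v)=q(v)L(v),
\]
so the ideal simulation is exact.

Let $\eta=\beta/(12t)$. An actual trial queries $e^{-\eps}\Lambda_i\rho_w$ and $e^{-\eps}\Lambda_i$ with tolerance $\eta e^{-2\eps}$, and uses the quotient of the answers in place of $L(w)$. Each answer has relative error at most $\eta$, so the quotient has relative error at most $3\eta$. The threshold $a(w)$ therefore moves by at most $\Delta(w)=6\eta sL(w)$, whose mean under $q$ is $6\eta s$.

Run both simulations with the same randomness. They agree unless some ideal trial has $|U-a(w)|\le\Delta(w)$. Given the past, each trial has this property with probability at most $12\eta s$, and the expected number of ideal trials is at most $t/s$. So the runs differ with probability at most $12\eta t=\beta$.

An actual trial accepts whenever $U<a(w)-\Delta(w)$, which has probability at least $s-6\eta s\ge s/2$. A call thus takes at most $2/s=4e^\eps$ trials in expectation and at most $k$ in all cases, with two queries per trial. For noninteractive $\AAA$, merge calls as before and draw all candidates in advance. The denominators are then known, which leaves one query per candidate tested.
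\end{proof}

\begin{thebibliography}{99}

\bibitem{BBGN19} B.~Balle, J.~Bell, A.~Gasc\'on and K.~Nissim. The privacy blanket of the shuffle model. In \emph{CRYPTO}, 2019.

\bibitem{BL26} J.~Bang and S.~Lee. What the collector learns from compressed randomized response. arXiv:2612.26805, 2026.

\bibitem{BS15} R.~Bassily and A.~Smith. Local, private, efficient protocols for succinct histograms. In \emph{STOC}, 2015. arXiv:1504.04686.

\bibitem{BF02} N.~H. Bshouty and V.~Feldman. On using extended statistical queries to avoid membership queries. \emph{Journal of Machine Learning Research} 2 (2002), 359--395.

\bibitem{DF20} Y.~Dagan and V.~Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. In \emph{STOC}, 2020. arXiv:1911.04014.

\bibitem{DF19} A.~Daniely and V.~Feldman. Locally private learning without interaction requires separation. In \emph{NeurIPS}, 2019. arXiv:1809.09165.

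\bibitem{DFGR19} R.~Dwivedi, O.~N. Feldheim, O.~Gurel-Gurevich and A.~Ramdas. The power of online thinning in reducing discrepancy. \emph{Probability Theory and Related Fields} 174 (2019), 103--131. arXiv:1608.02895.

\bibitem{H63} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58 (1963), 13--30.

\bibitem{JMNR19} M.~Joseph, J.~Mao, S.~Neel and A.~Roth. The role of interactivity in local differential privacy. In \emph{FOCS}, 2019. arXiv:1904.03564.

\bibitem{KLNRS} S.~P. Kasiviswanathan, H.~K. Lee, K.~Nissim, S.~Raskhodnikova and A.~Smith. What can we learn privately? \emph{SIAM Journal on Computing} 40 (2011), 793--826. Numbering follows arXiv:0803.0924.

\bibitem{Kearns98} M.~Kearns. Efficient noise-tolerant learning from statistical queries. \emph{Journal of the ACM} 45 (1998), 983--1006.

\bibitem{W65} S.~L. Warner. Randomized response: A survey technique for eliminating evasive answer bias. \emph{Journal of the American Statistical Association} 60 (1965), 63--69.

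\end{thebibliography}

\appendix
\section{A Concentration Bound}

The following inequality is used only in Lemma~\ref{lem:easy}.

\begin{theorem}[Hoeffding~\cite{H63}]\label{thm:hoeff}
If $Y_1,\dots,Y_m$ are independent, take values in $[-1,1]$ and have common mean $\mu$, then for every $x>0$,
\[
\Pr\left[\,\Bigl|\frac1m\sum_{j=1}^mY_j-\mu\Bigr|>x\right]\le2e^{-mx^2/2}.
\]
\end{theorem}

\end{document}
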